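# A Short Convergence Proof for Projected Gradient Play in Weakly Coupled Non-Convex Leader-Follower Network Aggregative Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Chen, Gan, Gu and Lü proposed a primal-dual projected gradient algorithm for network aggregative games with quadratic followers and a leader whose cost is a convex canonical function of a quadratic map. Their main theorem assumes compact convex constraint sets, diminishing step sizes, and strong convexity that dominates the coupling. It states that the algorithm converges, and that the limit gives a global Nash equilibrium (NE) if it is stationary for the total complementary function. We give a short elementary proof. One estimate shows that replacing any profile by its best response shrinks its asymptotic distance from the iterates by a fixed factor. Minimizing that distance yields existence, uniqueness and convergence together, without a fixed-point theorem or a matrix estimate. The proof needs a weaker dominance condition than the original. It asks only that the steps taken by each variable tend to zero and have an infinite sum. We also show that the step-size bound in the companion theorem on Stackelberg equilibrium (SE) is false as printed, and we correct it.**

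***Index Terms*—Leader-follower game, network aggregative game, Nash equilibrium, canonical duality, asymptotic center.**

## I. Introduction

In a leader-follower network aggregative game, each follower reacts to the leader and to an average of its neighbors, and the leader reacts to an average of the followers. If the leader's cost is non-convex, gradient play can stop at a point that is not an equilibrium. Canonical duality [2] treats a structured class of such costs by adding a dual variable. Chen et al. [3] applied it to multi-player games, and Li et al. [1] applied it to leader-follower games. The principal convergence result of [1], its Theorem 4, concerns an NE algorithm in which every variable has its own step size and the leader updates only intermittently. That theorem is our subject.

The proof in [1] follows Shokri and Kebriaei [4]. It takes a fixed point as given and adds the squared errors over all variables and over each interval between leader updates. It then compares the different step sizes, bounds a coupling matrix by the Perron–Frobenius theorem, and applies the Robbins–Siegmund lemma [5]. The matrix bound used there fails for large networks (see Remark 3).

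Measuring the largest error instead of the total error is a classical idea for asynchronous iterations. It is developed by Bertsekas and Tsitsiklis [6], and Tsitsiklis [7] uses it with coordinate-dependent diminishing steps to obtain shrinking bounds around a given fixed point. The closest work on games that we know is by Wang et al. [8], who obtain convergence rates under a weighted dominance condition. They first establish the equilibrium through matrix stability and an existence theorem for monotone games. They then control the drift of the iterates over windows of bounded length. Their players share a constant step size, so their theorem does not cover the algorithm of [1].

We keep the maximum norm from this literature and combine it with the asymptotic center of a sequence, a device due to Edelstein [9]. Our own step is to compare the iterates with the best response to an *arbitrary* profile, so that no equilibrium is needed in advance. The contributions are as follows.

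- We prove Theorem 4 of [1] in full (Corollary 1). The convergence argument consists of one scalar recursion and the minimization of a continuous function on a compact set. It uses no separate existence theorem, time windows, comparison of step sizes, matrix theory or supermartingale lemma.
- The same argument proves more (Theorem 1). On compact convex constraint sets, it suffices that the strong convexity parameters exceed the coupling constant and that the steps actually taken vanish and are not summable. As in [1], identifying the limit with an NE requires a stationarity condition.
- We show that the SE algorithm of [1] can fail to converge under the step-size bound of [1, Theorem 2]. Its original proof works once a maximum in that bound is replaced by a minimum.

Sections II and III fix the notation and the game. Section IV contains the main proof. Section V, which that proof does not use, treats the SE algorithm. Section VI concludes.

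## II. Preliminaries

### A. Notations

The Euclidean norm is $\|\cdot\|$. For a vector $z$ divided into blocks $z_k$, put $\|z\|_\infty=\max_k\|z_k\|$. For $u\in K$, put
$$\mathcal N_K(u)=\{d\mid d^T(v-u)\le0\text{ for all }v\in K\}.$$

### B. Convex Analysis

Let $K$ be nonempty, compact and convex. The projection $P_K$ is nonexpansive. For a differentiable convex function $f$, a point $u\in K$ and any $s>0$,
$$u\text{ minimizes }f\text{ on }K\iff-\nabla f(u)\in\mathcal N_K(u)\iff u=P_K(u-s\nabla f(u)).\tag{1}$$
We call $f$ *$c$-strongly convex* if $(\nabla f(u)-\nabla f(v))^T(u-v)\ge c\|u-v\|^2$ for all $u,v$.

### C. Canonical Duality Theory

A continuously differentiable convex function $\Phi:\Xi\to\mathbb R$ is *canonical* if $\nabla\Phi$ is one-to-one. Its Legendre conjugate is defined by $\Phi^*(\eta)=\xi^T\eta-\Phi(\xi)$, where $\eta=\nabla\Phi(\xi)$. For two such pairs, convexity gives
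$$\xi^T(\eta'-\eta)\le\Phi^*(\eta')-\Phi^*(\eta)\le\xi'^T(\eta'-\eta).$$
On the image of any compact subset of $\Xi$, the map $(\nabla\Phi)^{-1}$ is continuous. Hence $\nabla\Phi^*=(\nabla\Phi)^{-1}$ there.

Throughout, $C>0$ is a strong convexity parameter of $\Phi^*$, as in [1, Theorem 4]:
$$(\nabla\Phi^*(\eta)-\nabla\Phi^*(\eta'))^T(\eta-\eta')\ge C\|\eta-\eta'\|^2.\tag{2}$$

*Remark 1:* Inequality (2) is the usual dual form of the assumption in [1] that $\nabla\Phi$ is $1/C$-Lipschitz [10]. For $\Phi$ of class $C^2$, we have $\eta-\eta'=H(\xi-\xi')$ with an averaged Hessian $0\preceq H\preceq I/C$, and (2) follows from $H\succeq CH^2$. Mollification and continuity give the general case on a convex domain with nonempty interior.

## III. Problem Formulation

### A. System Model

The model is that of [1]. Follower $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subset\mathbb R^n$, and the leader chooses $y\in\Omega_y\subset\mathbb R^m$. These sets are nonempty, compact and convex. For $\boldsymbol x\in\Omega=\prod_i\Omega_i$, the aggregates are
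$$\sigma_i(\boldsymbol x)=\sum_{j\ne i}a_{ij}x_j,\qquad\sigma_0(\boldsymbol x)=\sum_ja_{0j}x_j.$$
In each sum the weights are nonnegative and add up to one. The costs are
$$J_i^F(x_i,\sigma_i,y)=\tfrac12x_i^TQ_ix_i+(\sigma_i+P_{0i}y)^Tx_i,\qquad J^L(y,\sigma_0)=\Phi(\Lambda(y,\sigma_0)).$$
Here $Q_i\succ0$, the map $\Lambda$ has $p$ quadratic components and takes values in $\Xi$, and $\Phi$ is as in Section II-C. The cost $J^L$ need not be convex in $y$.

### B. Nash and Stackelberg Equilibria

A profile $(\boldsymbol x^\diamond,y^\diamond)$ is an *NE* if each $x_i^\diamond$ minimizes $J_i^F(\cdot,\sigma_i(\boldsymbol x^\diamond),y^\diamond)$ on $\Omega_i$ and $y^\diamond$ minimizes $J^L(\cdot,\sigma_0(\boldsymbol x^\diamond))$ on $\Omega_y$.

Suppose that the followers have a unique equilibrium $BR(y)$ for each $y$. Then $(BR(y^\diamond),y^\diamond)$ is an *SE* if $y^\diamond$ minimizes $J^L(y,\sigma_0(BR(y)))$ on $\Omega_y$. All these minima are global.

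## IV. Nash Equilibrium Computation

### A. The Derivation of NE

The total complementary function is
$$\Pi_2(y,\eta,\sigma)=\eta^T\Lambda(y,\sigma)-\Phi^*(\eta).$$
Its Hessian in $y$ depends only on $\eta$, and does so linearly. Fix $k_0>0$ and define the compact sets
$$\Xi_2^*=\nabla\Phi\big(\Lambda(\Omega_y\times\sigma_0(\Omega))\big),\qquad\mathcal S_2^+=\{\eta\in\Xi_2^*\mid\nabla_y^2\Pi_2\succeq k_0I_m\}.$$

*Assumption 1:* The set $\mathcal S_2^+$ is nonempty and convex.

*Remark 2:* Nonemptiness is Assumption 2 of [1]. Convexity is implicit there: the algorithm projects onto $\mathcal S_2^+$, and [1] defines projections only onto convex sets. It holds whenever $\Xi_2^*$ is convex, for instance when $p=1$.

Write
$$g_i=\nabla_{x_i}J_i^F,\qquad g_y=\nabla_y\Pi_2,\qquad g_\eta=-\nabla_\eta\Pi_2=\nabla\Phi^*(\eta)-\Lambda(y,\sigma).$$
As in [1], the pair $(y,\eta)$ is a *stationary point* of $\Pi_2(\cdot,\cdot,\sigma)$ if
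$$-g_y\in\mathcal N_{\Omega_y}(y),\qquad-g_\eta\in\mathcal N_{\Xi_2^*}(\eta).\tag{3}$$
This includes the case in which both gradients vanish. The next lemma is the optimality certificate of canonical duality [1]–[3], with a direct proof.

*Lemma 1:* Let $\sigma\in\sigma_0(\Omega)$, and let $(y^\diamond,\eta^\diamond)\in\Omega_y\times\mathcal S_2^+$ satisfy (3). Then $y^\diamond$ minimizes $J^L(\cdot,\sigma)$ on $\Omega_y$.

*Proof:* Put $\hat\eta=\nabla\Phi(\Lambda(y^\diamond,\sigma))\in\Xi_2^*$, so that $g_\eta=\nabla\Phi^*(\eta^\diamond)-\nabla\Phi^*(\hat\eta)$. By (3) and (2),
$$0\le g_\eta^T(\hat\eta-\eta^\diamond)\le-C\|\hat\eta-\eta^\diamond\|^2.$$
Thus $\eta^\diamond=\hat\eta$. For $y\in\Omega_y$, convexity of $\Phi$ now gives
$$J^L(y,\sigma)-J^L(y^\diamond,\sigma)\ge(\eta^\diamond)^T\big(\Lambda(y,\sigma)-\Lambda(y^\diamond,\sigma)\big)=\Pi_2(y,\eta^\diamond,\sigma)-\Pi_2(y^\diamond,\eta^\diamond,\sigma).$$
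The right side is nonnegative by (1) and (3), because $\Pi_2(\cdot,\eta^\diamond,\sigma)$ is convex. □

### B. Algorithm Design

Let $\mathcal T^L=\{t_0<t_1<\cdots\}$ be the leader's update times. Algorithm 2 of [1] starts anywhere in $\Omega\times\Omega_y\times\mathcal S_2^+$ and iterates
$$\begin{aligned}
x_i^{t+1}&=P_{\Omega_i}\big(x_i^t-\alpha_i^t\,g_i(x_i^t,\sigma_i(\boldsymbol x^t),y^t)\big)&&\text{for all }t,\\
y^{t+1}&=P_{\Omega_y}\big(y^t-\beta^tg_y(y^t,\eta^t,\sigma_0(\boldsymbol x^t))\big)&&\text{for }t\in\mathcal T^L,\\
\eta^{t+1}&=P_{\mathcal S_2^+}\big(\eta^t-\gamma^tg_\eta(y^t,\eta^t,\sigma_0(\boldsymbol x^t))\big)&&\text{for }t\in\mathcal T^L.
\end{aligned}\tag{4}$$
At all other times, $y$ and $\eta$ are unchanged.

We use the constants of [1]. Let $C_i'$ be a strong convexity parameter of $J_i^F$ in $x_i$. Let $C_2$ be one of $\Pi_2$ in $y$, valid for all $\eta\in\mathcal S_2^+$. Let $L,L_0,L_1$ satisfy, for all feasible arguments,
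$$\begin{aligned}
\|g_i(x_i,\sigma,y)-g_i(x_i,\sigma',y')\|&\le L\,(\|\sigma-\sigma'\|+\|y-y'\|),\\
\|g_y(y,\eta,\sigma)-g_y(y,\eta',\sigma')\|&\le L_0(\|\eta-\eta'\|+\|\sigma-\sigma'\|),\\
\|g_\eta(y,\eta,\sigma)-g_\eta(y',\eta,\sigma')\|&\le L_1(\|y-y'\|+\|\sigma-\sigma'\|).
\end{aligned}\tag{5}$$
Set
$$c=\min(C_1',\dots,C_N',C_2,C),\qquad\bar L=2\max(L,L_0,L_1).$$

Regard $\eta$ as one more player. A profile $z=(x_1,\dots,x_N,y,\eta)$ then has $N+2$ blocks and lies in
$$Z=\prod_kZ_k=\Omega_1\times\dots\times\Omega_N\times\Omega_y\times\mathcal S_2^+.$$
The blocks have costs $J_1^F,\dots,J_N^F,\Pi_2,-\Pi_2$. Let $h_k(u;w)$ be the gradient of the $k$-th cost in its own block, when that block equals $u$ and the others are taken from $w$. Then (4) reads
$$z_k^{t+1}=P_{Z_k}\big(z_k^t-s_k^t\,h_k(z_k^t;z^t)\big),\tag{6}$$
where $s_k^t$ is the step size of block $k$ if it updates at time $t$, and zero otherwise.

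For $u,v\in Z_k$ and $z,w\in Z$, we have
$$(h_k(u;w)-h_k(v;w))^T(u-v)\ge c\|u-v\|^2,\tag{7}$$
$$\|h_k(u;z)-h_k(u;w)\|\le\bar L\|z-w\|_\infty.\tag{8}$$
Inequality (7) is the definition of $c$. Inequality (8) follows from (5), since each aggregate is a convex combination of blocks. By continuity and compactness, all $\|h_k\|$ are bounded by some constant $M$.

Let $B_k(w)$ be the unique minimizer of the $k$-th cost on $Z_k$ when the other blocks are frozen at $w$. These best responses form a map $B:Z\to Z$. By (1), $B(w)=w$ holds exactly when (6) leaves $w$ unchanged for all step sizes. Such a $w$ is a *fixed point* of the algorithm.

### C. Convergence Analysis

*Assumption 2:* For every block $k$, we have $s_k^t\ge0$, $s_k^t\to0$ and $\sum_ts_k^t=\infty$.

*Theorem 1:* Let Assumptions 1 and 2 hold, and let $c>\bar L$.

(1) Algorithm (4) has a unique fixed point $z^\diamond=(\boldsymbol x^\diamond,y^\diamond,\eta^\diamond)$, and it converges to $z^\diamond$ from every initial point in $Z$.

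(2) If $(y^\diamond,\eta^\diamond)$ is a stationary point of $\Pi_2(\cdot,\cdot,\sigma_0(\boldsymbol x^\diamond))$, then $(\boldsymbol x^\diamond,y^\diamond)$ is an NE.

*Proof:* Put $q=\bar L/c<1$, and define
$$R(w)=\limsup_{t\to\infty}\|z^t-w\|_\infty.$$
We claim that
$$R(B(w))\le qR(w)\qquad\text{for every }w\in Z.\tag{9}$$

Fix $w$ and $k$. Write $b=B_k(w)$, $s_t=s_k^t$, $e_t=\|z_k^t-b\|$ and $r_t=\|z^t-w\|_\infty$. Optimality of $b$ gives $h_k(b;w)^T(z_k^t-b)\ge0$. Together with (7) and (8), this yields
$$h_k(z_k^t;z^t)^T(z_k^t-b)\ge ce_t^2-cq\,r_te_t\ge\tfrac c2\,(e_t^2-q^2r_t^2).$$
The projection in (6) is nonexpansive and fixes $b$. Expanding the square therefore gives
$$e_{t+1}^2\le(1-cs_t)\,e_t^2+cs_t\big[q^2r_t^2+s_tM^2/c\big].$$
Take any $\rho>q^2R(w)^2$. For all large $t$, the bracket is at most $\rho$ and $cs_t\le1$, so
$$e_{t+1}^2-\rho\le(1-cs_t)(e_t^2-\rho).$$
Since $\sum_ts_t=\infty$, the products of these nonnegative factors tend to zero. Hence $\limsup_te_t^2\le\rho$. Letting $\rho$ decrease to $q^2R(w)^2$ and taking the maximum over the finitely many blocks proves (9).

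The function $R$ is 1-Lipschitz for $\|\cdot\|_\infty$, so it attains its minimum on the compact set $Z$ at some point $z^\diamond$. By (9),
$$R(z^\diamond)\le R(B(z^\diamond))\le qR(z^\diamond).$$
Thus $R(z^\diamond)=R(B(z^\diamond))=0$, which says that $z^t\to z^\diamond=B(z^\diamond)$. Any fixed point $w$ has $R(w)=0$ by (9), so it equals $z^\diamond$. This proves the first assertion.

For the second, each follower is optimal because $B(z^\diamond)=z^\diamond$, and the leader is optimal by Lemma 1. □

*Corollary 1 ([1, Theorem 4]):* Let Assumption 1 hold, together with the following conditions.

(a) $t_{j+1}-t_j\le\bar T$ for all $j$.

(b) Each of the sequences $\alpha_i^t,\beta^t,\gamma^t$ is nonincreasing and square-summable, and has an infinite sum.

(c) At every time, the largest of these step sizes is at most $\kappa$ times the smallest.

(d) $C_i'>\kappa\bar L$ for all $i$, and $\min(C_2,C)>\kappa\bar T\bar L$.

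Then both conclusions of Theorem 1 hold.

*Proof:* By (b), the step sizes are positive and tend to zero. Since $\kappa\ge1$ and $\bar T\ge1$, condition (d) gives $c>\bar L$. By (a) and monotonicity,
$$\bar T\sum_j\beta^{t_j}\ge\sum_{t\ge t_0}\beta^t=\infty,$$
and likewise for $\gamma^t$. So Assumption 2 holds. □

*Remark 3:* The proof in [1] uses the bound $v^TWv\le\bar L\|v\|^2$ for the nonnegative matrix $W$ in its equation (33), on the ground that the row sums of $W$ are at most $\bar L$. However, the leader's column of $W$ contains $N$ entries equal to $L$. For $v=(1,\dots,1,\sqrt N,0)$, we get $v^TWv\ge LN^{3/2}$ and $\|v\|^2=2N$. The bound therefore fails when $\sqrt N>2\bar L/L$. Row sums do control the maximum norm, which is all that (8) uses. Corollary 1 shows that the statement of [1, Theorem 4] is correct for every $N$.

*Remark 4:* The factors $\kappa$ and $\bar T$ enter [1] because errors that evolve at different speeds are added together. In the proof of (9), each block passes to its limit superior before the blocks are compared, so their relative speeds play no role. For example, Theorem 1 allows follower steps $(t+1)^{-1/2}$ while the leader updates $y$ and $\eta$ only at times $2^j$, with steps $1/(j+1)$.

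## V. Stackelberg Equilibrium Computation

For completeness we consider the other convergence theorem of [1]. Here $\Omega_i=\mathbb R^n$, and $Q=\mathrm{diag}(Q_1,\dots,Q_N)+[a_{ij}]\otimes I_n$ is invertible, with $a_{ii}=0$. Thus $BR(y)=-Q^{-1}Py$, where $P$ stacks the matrices $P_{0i}$.

Define $\Pi_1(y,\eta)$, $\Xi_1^*$, $\mathcal S_1^+$ and stationarity as in Section IV-A, using the quadratic map $y\mapsto\Lambda(y,\sigma_0(BR(y)))$. Let $C_1$ be a strong convexity parameter of $\Pi_1$ in $y$, valid for all $\eta\in\mathcal S_1^+$. With $z=(y,\eta)$ and $F=(\nabla_y\Pi_1,-\nabla_\eta\Pi_1)$, Algorithm 1 of [1] is
$$z^{t+1}=P_{\Omega_y\times\mathcal S_1^+}\big(z^t-\tau F(z^t)\big),\qquad\boldsymbol x^{t+1}=BR(y^{t+1}).\tag{10}$$

*Assumption 3:* The set $\mathcal S_1^+$ is nonempty and convex, and $F$ is $L_F$-Lipschitz on $\Omega_y\times\mathcal S_1^+$.

Theorem 2 of [1] asserts convergence for $\tau<2\max(C,C_1)/L_F^2$. The contraction argument given there proves the following version, and we claim no novelty for that argument.

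*Proposition 1:* Let Assumption 3 hold, and let $0<\tau<2\mu/L_F^2$ with $\mu=\min(C,C_1)$. Then (10) converges. If its limit $(y^\diamond,\eta^\diamond)$ is stationary for $\Pi_1$, then $(BR(y^\diamond),y^\diamond)$ is an SE.

*Proof:* Strong convexity in $y$ and strong concavity in $\eta$ give
$$\Pi_1(y',\eta)-\Pi_1(y,\eta')\ge F(z)^T(z'-z)+\tfrac\mu2\|z'-z\|^2.$$
Exchanging $z$ and $z'$ and adding yields $(F(z)-F(z'))^T(z-z')\ge\mu\|z-z'\|^2$. The update therefore multiplies squared distances by at most $1-2\tau\mu+\tau^2L_F^2<1$, and the contraction principle gives convergence. The proof of Lemma 1, applied to $\Pi_1$, gives the last assertion. □

The minimum cannot be replaced by the maximum.

*Example 1:* Let $y=(u,v)$ range over the closed unit disc, and take any followers for which $Q$ is invertible. Put
$$\Phi(\xi)=\tfrac12\|\xi\|^2,\qquad\Lambda(y,\sigma)=\Big(4u,\ \frac{19+u^2+v^2}{20}\Big),\qquad k_0=\frac1{10}.$$
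Then $C=1$ and $\nabla_y^2\Pi_1=(\eta_2/10)I_2$. Hence $\mathcal S_1^+=[-4,4]\times\{1\}$ and $C_1=1/10$. On $\Omega_y\times\mathcal S_1^+$,
$$F=(4\eta_1,0,-4u,0)+\Big(\frac u{10},\frac v{10},\eta_1,0\Big)+\Big(0,0,0,\frac{1-u^2-v^2}{20}\Big).$$
The three terms have Lipschitz constants $4$, $1$ and $0.1$, so we may take $L_F=5.1$. The step $\tau=0.07$ satisfies $\tau<2\max(C,C_1)/L_F^2$.

Start with $v^0=0$ and $(u^0,\eta_1^0)\ne0$. Then $v^t=0$ for all $t$, and $\omega^t=(u^t,\eta_1^t)$ obeys
$$\omega^{t+1}=P_K(A\omega^t),\qquad K=[-1,1]\times[-4,4],\qquad A=I_2-\tau H,\qquad H=\begin{bmatrix}0.1&4\\-4&1\end{bmatrix}.$$
The eigenvalues of $A$ are nonreal and have squared modulus $\det A=1.00189>1$. Since $A$ is invertible and $0$ is interior to $K$, no $\omega^t$ is zero.

Suppose that $\omega^t\to\omega$. Then $-H\omega\in\mathcal N_K(\omega)$. Testing this at $0\in K$ gives $\omega^TH\omega\le0$, so $\omega=0$. The iterates are then eventually interior to $K$, and so $\omega^{t+1}=A\omega^t$ for all large $t$. But every nonzero orbit of $A$ is unbounded, a contradiction. Hence (10) does not converge.

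## VI. Concluding Remarks

Convergence of the NE algorithm of [1] reduces to the inequality $R(B(w))\le qR(w)$, evaluated at a minimizer of $R$. On compact convex constraint sets, this needs only $c>\bar L$ and vanishing, non-summable steps. The argument gives no convergence rate. As in [1], stationarity must still be checked at the limit to certify a global equilibrium of the non-convex game.
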